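# Memoryless Bi-Static ISAC Beyond the Strong Converse: Second-Order Rates, and Code Sizes up to a Constant Factor at Regular Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the strong converses of Ahmadipour, Wigger and Shamai for integrated sensing and communication (ISAC) with a bi-static radar. Alphabets are finite and the encoder has no feedback. The average decoding error probability is at most $\epsilon\in(0,1)$, and the excess-distortion or false-alarm probability is at most $\delta\in(0,1)$.

For state estimation with $\epsilon+\delta<1$, we find the exact second-order coding rate for every channel of positive capacity and every distortion level above the minimum. For positive channels under regularity conditions, which include a unique optimal input and a unique Bayes estimator, we determine the logarithm of the largest code size up to $O(1)$. Constant-composition codes can lose order $\sqrt n$ nats.

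For detection with finite divergences, we find the first-order region for all $\epsilon,\delta$. The known region is valid when $2\epsilon+\delta<1$, and this condition cannot be relaxed, which corrects the condition $\epsilon+\delta<1$ stated earlier. At regular points in this range we again obtain an expansion up to $O(1)$. Its third-order term is $\frac{1+\lambda}{2}\log n$, where $\lambda$ is the Lagrange multiplier of the sensing constraint.

## I. Introduction

Future wireless systems are expected to use one waveform both to carry data and to probe their surroundings. Applications such as vehicle control have short deadlines, so it matters how quickly the tradeoff between the two tasks approaches its asymptotic limit.

For a memoryless state, this limit is the capacity-distortion function $C(D)$ of [2], [3]. Detection versions were solved in [4]–[6]. Ahmadipour, Wigger and Shamai [1] proved that no rate above $C(D)$ is achievable when the decoding error probability $\epsilon$ and the excess-distortion probability $\delta$ satisfy $\epsilon+\delta<1$. They stated a parallel result for Stein's exponent. Their later work [7] treats two detection exponents, under maximal error and under average error below $1/2$. All these results determine the logarithm of the code size up to $o(n)$. Finite-blocklength bounds appear in [8], but for an expected-distortion constraint, which does not involve the fluctuations of the radar's error.

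We keep the two models of [1] and prove the following.

- Theorem 1 gives the exact $\sqrt n$ term in the estimation model for $\epsilon+\delta<1$. It assumes only positive capacity and a distortion level above the minimum. It also shows that the first-order tradeoff disappears when $\epsilon+\delta\ge1$.
- Theorem 2 gives an explicit expansion up to $O(1)$ for $\epsilon+\delta<1$, for positive channels under regularity conditions.
- Theorem 3 gives the first-order region of the detection model for all $\epsilon,\delta\in(0,1)$, assuming finite divergences. Theorem 4 gives the $O(1)$ expansion at regular points, in a range that includes $2\epsilon+\delta<1$.

The proofs in [1] discard a constant fraction of the messages. We instead attach to each codeword the vector of its failure probabilities, and determine the convex hull of these vectors.

The closest technique is that of Mahmood and Wagner [9], [10]. They mix codewords whose costs differ on the scale $n^{-1/2}$, and obtain second-order rates under moment constraints on the cost. Hard cost constraints were treated in [11], [12]. For compound channels, composition shifts on this scale appear in [13], and message classes under average error go back to [14]. We also use the net of output distributions of Tomamichel and Tan [15]. The $\frac12\log n$ terms for constant-composition codes and for hypothesis tests are known from [16], [17] and [18]; we prove the versions that we need.

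*Notation:* Alphabets are finite, logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. A vector *dominates* another if it is at least as large in each coordinate. The positive constants $K,\kappa$ may change between occurrences, but do not depend on $n$, the code or the type. We write $\Phi,\varphi$ for the standard normal distribution function and density, and $\Phi_v$ for the distribution function of $\mathcal N(0,v)$, $v\ge0$.

For a channel $W$ and a sequence $x^n$ of type $P$, let
$$\imath_W(x^n,y^n)=\sum_{t=1}^n\log\frac{W(y_t|x_t)}{PW(y_t)},$$
with value $-\infty$ if $W^{\otimes n}(y^n|x^n)=0$. When $x^n$ is sent over $W$, its mean is $nI(P,W)$, and we denote its variance by $nV(P,W)$.

Let $T$ be a sum of independent terms with variance $nv$, whose third absolute central moments sum to at most $Kn$. We use two forms of the Berry–Esseen theorem.

- **(N1)** If $v\ge\kappa$, the distribution function of $(T-\mathbb ET)/\sqrt n$ is within $K/\sqrt n$ of $\Phi_v$. Summing over unit intervals gives $\mathbb E e^{-\kappa|T-t|}\le K/\sqrt n$ for all $t$.
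- **(N2)** For arbitrary $v$, their Lévy distance tends to zero uniformly. (Use Chebyshev's inequality when $v<n^{-1/4}$.)

Whenever $P(x)W(y|x)>0$, we have $|\log (W(y|x)/PW(y))|\le K-\log P(x)$. Hence $\imath_W$ meets the moment condition uniformly in $P$, and $V(P,W)$ is continuous in $P$.

## II. Excess Distortion as a Sensing Measure

A message $M$, uniform on $\{1,\dots,N\}$, is mapped to a codeword $X^n=x^n(M)$. The state $S^n$ is i.i.d. $P_S$ and independent of $M$. The memoryless channel $P_{YZ|XS}$ produces $Y^n$ and $Z^n$. The receiver forms $\hat M$ from $Y^n$, and the radar forms $\hat S^n$ from $(X^n,Z^n)$. For a distortion function $0\le d\le d_{\max}$, put
$$p_{\rm e}=\Pr[\hat M\ne M],\qquad p_{\rm d}=\Pr\Big[\sum_t d(\hat S_t,S_t)>nD\Big].$$

**Definition 1.** Fix $D$ and $\epsilon,\delta\in(0,1)$. Let $N^*(n)$ be the largest $N$ for which $p_{\rm e}\le\epsilon$ and $p_{\rm d}\le\delta$ are possible. Let $L^*(R)$ be the supremum of all $r$ for which some sequence of codes has $\log N\ge nR+r\sqrt n$, $\varlimsup p_{\rm e}\le\epsilon$ and $\varlimsup p_{\rm d}\le\delta$. The rate $R$ is *achievable* if $L^*(R)>-\infty$.

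Let $W=P_{Y|X}$ be the state-averaged channel, and abbreviate $I(P)=I(P,W)$ and $V(P)=V(P,W)$. For pairs with $P_{Z|X}(z|x)>0$, let
$$\rho(x,z)=\min_{\hat s}\mathbb E[d(\hat s,S)\mid x,z],$$
and let $\mathcal B(x,z)$ be the set of minimizers. Put $c(x)=\mathbb E[\rho(x,Z)\mid x]$, $c(P)=\sum_xP(x)c(x)$ and $D_{\min}=\min_xc(x)$. Define
$$C(D)=\max_{P:\,c(P)\le D}I(P),\qquad C_{\max}=\max_PI(P),$$
and let $\Pi$ be the set of maximizers for $C(D)$. The function $C$ is concave. For $D>D_{\min}$, its directional derivative
$$\psi(u)=\lim_{h\downarrow0}\frac{C(D+hu)-C(D)}h$$
is finite, continuous and nondecreasing in $u$.

The radar's performance involves three variances. The first is $U_0(P)=\sum_xP(x)\operatorname{Var}[\rho(x,Z)\mid x]$. The second is
$$U_-(P)=\sum_{x,z}P(x)P_{Z|X}(z|x)\min_{\hat s\in\mathcal B(x,z)}\operatorname{Var}[d(\hat s,S)\mid x,z].$$
The third, $U_+(P)$, has a maximum in place of the minimum. With $\xi$ standard normal, define the distribution functions
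$$H_P=\min\{\Phi_{U_-(P)},\Phi_{U_+(P)}\},\qquad G_P(u)=\mathbb E\,H_P\big(u+\sqrt{U_0(P)}\,\xi\big).$$

Let $\omega(r)=\min_{P:I(P)=C_{\max}}\Phi_{V(P)}(r)$. Finally, let $\mathcal A(r)$ be the closed convex hull of all points that dominate one of the *generators*
$$(1,0),\qquad\big(\omega(r)\mathbf 1\{C(D)=C_{\max}\},\,1\big),\qquad\big(\Phi_{V(P)}(r-\psi(u)),\,G_P(u)\big),\tag{1}$$
where $P\in\Pi$ and $u\in\mathbb R$.

**Theorem 1.** Let $C_{\max}>0$ and $D>D_{\min}$.

(a) If $\epsilon+\delta<1$, then
$$L^*(C(D))=\sup\{r:(\epsilon,\delta)\in\mathcal A(r)\},$$
and this number is finite.

(b) If $\epsilon+\delta\ge1$, the supremum of achievable rates is $C_{\max}$. If $\epsilon+\delta>1$ and $C(D)<C_{\max}$, then
$$L^*(C_{\max})=\max_{P:I(P)=C_{\max}}\sqrt{V(P)}\;\Phi^{-1}\Big(\frac{\epsilon+\delta-1}{\delta}\Big).$$

*Proof:* See Section II-A. ∎

The finiteness in (a) already contains the strong converse of [1, Theorem 1]. The minimum in $H_P$ arises because the radar breaks ties toward small variance when its echoes are favorable, and toward large variance otherwise. This resembles the timid/bold coding of [19].

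**Theorem 2.** Let $D>D_{\min}$, $C(D)<C_{\max}$ and $\epsilon+\delta<1$. Assume that:

- all entries of $W$ are positive;
- $\Pi=\{P^*\}$, and $c$ is not constant on the support of $P^*$;
- every $\mathcal B(x,z)$ is a singleton, and $U:=U_0(P^*)+U_-(P^*)>0$.

Then $C'(D)$ exists, $\sigma=\sqrt{V(P^*)}$ and $\tau=C'(D)\sqrt U$ are positive, and
$$\log N^*(n)=nC(D)+L\sqrt n+\tfrac12\log n+O(1).\tag{2}$$
If $\sigma\ge\tau$, then
$$L=\max_{1-\delta<\theta\le1}\Big[\sigma\,\Phi^{-1}\Big(\frac\epsilon\theta\Big)-\tau\,\Phi^{-1}\Big(\frac{1-\delta}\theta\Big)\Big].\tag{3}$$
If $\sigma<\tau$, exchange $(\sigma,\epsilon)$ with $(\tau,\delta)$ in (3).

*Proof:* See Appendix B. ∎

In (3), a fraction $1-\theta$ of the messages gives up sensing altogether. The next result says when this helps.

**Corollary 1.** In Theorem 2, let $\sigma\ge\tau$, $a=\Phi^{-1}(\epsilon)$ and $b=\Phi^{-1}(\delta)$. The best constant-composition codes satisfy (2) with $\sigma a+\tau b$ in place of $L$. They are second-order optimal if and only if
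$$\sigma\epsilon\,\varphi(b)\le\tau(1-\delta)\,\varphi(a).\tag{4}$$

*Proof:* See Appendix B. ∎

For $\epsilon=\delta$, condition (4) reads $\sigma/\tau\le(1-\epsilon)/\epsilon$. The loss can be arbitrarily large. Fix $\delta$ and $\sigma>\tau$, and let $\gamma=1-\epsilon-\delta\downarrow0$. The choice $\theta=1-\delta+\gamma$ gives $L\ge(\sigma-\tau+o(1))\sqrt{2\log(1/\gamma)}$, while $\sigma a+\tau b$ stays bounded.

The proofs use two lemmas. The symbolwise estimator of [3] minimizes the expected distortion, but it need not minimize $p_{\rm d}$. The first lemma bounds the possible gain. Call an estimator *Bayes-valued* if $\hat s_t\in\mathcal B(x_t,z_t)$ for all $t$.

**Lemma 1.** Fix $x^n$ and an estimator with total distortion $T'$. Replace each entry outside $\mathcal B(x_t,z_t)$ by an element of that set, and call the new total distortion $T$. Then, for $y\ge0$,
$$\Pr[T-T'>y]\le e^{-\kappa y},\qquad \Pr[T'\le nD<T]\le\mathbb Ee^{-\kappa|T-nD|}.$$

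*Proof:* Condition on $Z^n$; the states remain independent. Suppose $k$ entries are replaced. Write $T=T_0+T_1$ and $T'=T_0+T_1'$, where $T_0$ collects the unchanged positions. Each replaced position adds at least a fixed positive amount to the mean of $T_1'-T_1$. Hoeffding's inequality therefore gives $\Pr[T_1>T_1']\le e^{-\kappa k}$.

The event $T-T'>y$ requires $T_1>T_1'$ and $kd_{\max}>y$, which proves the first bound.

The event $T'\le nD<T$ implies the two independent events $T_1>T_1'$ and $nD-kd_{\max}<T_0\le nD$. The latter implies $|T-nD|\le kd_{\max}$. The conditional probability is thus at most
$$e^{-\kappa k}\Pr\big[|T-nD|\le kd_{\max}\mid Z^n\big]\le\mathbb E\big[e^{-\kappa|T-nD|/d_{\max}}\mid Z^n\big].$$
Now average over $Z^n$. ∎

The second lemma concerns one or two channels $W_j$ and a single decoder, with average error probabilities $p_{{\rm e},j}$. Let $\pi_m$ be the type of $x^n(m)$. Let $F_j(P,t)=\Pr[\imath_{W_j}(x^n,Y^n)\le t]$, where $x^n$ has type $P$ and is sent over $W_j$. Put $\gamma_n=(|\mathcal X|+1)\log(n+1)$.

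**Lemma 2.**

(i) Every code satisfies $p_{{\rm e},j}\ge\mathbb EF_j(\pi_M,\log N-\gamma_n)-1/n$.

(ii) For any prescribed types $\pi_1,\dots,\pi_N$, some code satisfies $p_{{\rm e},j}\le\mathbb EF_j(\pi_M,\log N+\gamma_n)+4/n$ for all $j$.

(iii) Suppose the $W_j$ are positive, and the prescribed types lie in a fixed compact set of pmfs that have a common support and satisfy $I(P,W_j)>0$. Then some code satisfies
$$p_{{\rm e},j}\le\mathbb EF_j\big(\pi_M,\log N-\tfrac12\log n\big)+K/\sqrt n\quad\text{for all }j.$$

*Proof:* See Appendix A. ∎

### A. Proof of the Second-Order Rate

**Distortion Bound:** Let $q_n(P)$ be the least excess-distortion probability for a codeword of type $P$. The radar knows the codeword, so it can attain this value for all codewords at once. Let $P_n\to P$ be types, and put $u_n=\sqrt n(c(P_n)-D)$. We claim that, for real $u$,
$$\begin{aligned}\varliminf u_n>u&\ \Longrightarrow\ \varliminf q_n(P_n)\ge G_P(u),\\ \varlimsup u_n<u&\ \Longrightarrow\ \varlimsup q_n(P_n)\le G_P(u).\end{aligned}\tag{5}$$

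By (N2), $A_n=n^{-1/2}\big(\sum_t\rho(x_t,Z_t)-nc(P_n)\big)$ converges in law to $\sqrt{U_0(P)}\,\xi$. Given $Z^n$, every Bayes-valued estimator gives $(T-nD)/\sqrt n$ the mean $u_n+A_n$. The conditional variance lies between two attainable extremes, which converge in probability to $U_-(P)$ and $U_+(P)$.

For each $t$, $\Phi_v(t)$ is monotone in $v$, and $v\mapsto\Phi_v$ is continuous in the Lévy metric. Fix $\eta>0$. By (N2), with probability tending to one, the least conditional probability of $T>nD+y\sqrt n$ over Bayes-valued estimators lies between
$$H_P(u_n+A_n-y-\eta)-\eta\quad\text{and}\quad H_P(u_n+A_n-y+\eta)+\eta.$$
Take expectations, let $n\to\infty$, and then let $\eta\downarrow0$. The choice $y=0$ gives the upper bound in (5). The choice $y=\eta$, with the first bound of Lemma 1, gives the lower bound for arbitrary estimators.

**Converse:** Suppose codes as in Definition 1 exist with $\log N\ge nC(D)+r'\sqrt n$. Let $r<r'$, and assume $(\epsilon,\delta)\notin\mathcal A(r)$. The set $\mathcal A(r)$ is closed, convex and closed upward. Hence there is $w\in\mathbb R_+^2$ with
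$$w\cdot(\epsilon,\delta)<\inf_{p\in\mathcal A(r)}w\cdot p.\tag{6}$$
By Lemma 2(i) and averaging over messages, there are types $P_n$ for which
$$p^{(n)}=\big(F(P_n,\,nC(D)+r'\sqrt n-\gamma_n),\ q_n(P_n)\big)$$
satisfies $w\cdot p^{(n)}\le w\cdot(\epsilon,\delta)+o(1)$. Pass to a subsequence on which $P_n\to P$, $p^{(n)}\to p$ and $u_n\to u\in[-\infty,\infty]$. We show that $p\in\mathcal A(r)$, which contradicts (6).

1. If $I(P)<C(D)$, then $p_1=1$, so $p$ dominates $(1,0)$.
2. If $I(P)\ge C(D)$ and $u=\infty$, then $p_2=1$ by (5). When $C(D)=C_{\max}$, the pmf $P$ achieves capacity and $I(P_n)\le C(D)$, so (N2) gives $p_1\ge\omega(r)$. Thus $p$ dominates the second generator.
3. Otherwise $P\in\Pi$. Concavity gives $\sqrt n(I(P_n)-C(D))\le\psi(u_n)$. If $u$ is finite, choose $u'<u$ with $r-\psi(u')<r'-\psi(u)$. By (N2) and (5), $p$ dominates the generator indexed by $(P,u')$. If $u=-\infty$, then $p_1\ge\Phi_{V(P)}(r-\psi(u'))$ for every $u'$. Hence $p+(0,G_P(u'))\in\mathcal A(r)$, and we let $u'\to-\infty$.

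**Achievability:** Let $(\epsilon,\delta)\in\mathcal A(r)$, $r'<r$ and $N=\lceil e^{nC(D)+r'\sqrt n}\rceil$. Concavity gives $C(D)>0$, so $N\to\infty$. For each generator we find types $P_n$ such that it dominates the upper limit of $(F(P_n,\log N+\gamma_n),q_n(P_n))$.

For $(1,0)$, repeat a letter with $c(x)=D_{\min}$. For the second generator, round a capacity-achieving pmf that attains $\omega(r)$. For the generator indexed by $(P,u)$, choose $u'<u$ and a small $h>0$ such that
$$y:=\frac{C(D+hu')-C(D)}h\quad\text{satisfies}\quad r'-y<r-\psi(u).$$
Let $P'$ attain $C(D+hu')$, and round $P+(P'-P)/(h\sqrt n)$ to a type $P_n$. Rounding changes $I$ and $c$ by $O(n^{-1}\log n)$. By concavity,
$$\sqrt n(I(P_n)-C(D))\ge y-o(1),\qquad u_n\le u'+o(1).$$
Now (N2) and (5) give the required bounds.

Given a finite convex combination of generators, divide the messages into classes of the corresponding proportions. Assign these types to the classes and apply Lemma 2(ii). A diagonal argument covers the closure.

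**Finiteness:** Choose $P\in\Pi$ and $u$ with $G_P(u)\le\delta$. Then $(\epsilon,\delta)\in\mathcal A(r)$ for sufficiently negative $r$. Next choose $u_0$ with $\inf_PG_P(u_0)>\epsilon+\delta$. For large $r$, the generators with $u\le u_0$ have first coordinate uniformly close to one. All coordinate sums in (1) then exceed $\epsilon+\delta$ by a fixed amount, so $(\epsilon,\delta)\notin\mathcal A(r)$.

**Proof of Part (b):** At positive rates below $C_{\max}$, the construction above attains both $(1,0)$ and $(0,1)$, and hence $(\epsilon,1-\epsilon)$. At rates above $C_{\max}$, Lemma 2(i) gives $p_{\rm e}\to1$.

If $C(D)<C_{\max}$, repeat the proof of (a) with $C_{\max}$ as the first-order rate. Every capacity-achieving $P$ has $c(P)>D$, so case 3 does not occur. The generators are $(1,0)$ and $(\omega(r),1)$. The condition on $r$ becomes $1-\delta+\delta\omega(r)\le\epsilon$, which gives the formula. ∎

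## III. Missed Detection as a Sensing Measure

Now $S^n$ is i.i.d. $P_S$ under $\mathcal H=0$ and i.i.d. $Q_S$ under $\mathcal H=1$. The radar guesses $\mathcal H$ from $(X^n,Z^n)$. Its error probabilities, averaged over messages, are
$$\alpha_n=\Pr[\hat{\mathcal H}=1\mid\mathcal H=0],\qquad\beta_n=\Pr[\hat{\mathcal H}=0\mid\mathcal H=1].$$
The decoder does not know $\mathcal H$. The two hypotheses induce channels $W_0,W_1$ to the receiver and $P_{Z|X},Q_{Z|X}$ to the radar. We assume $D(P_{Z|X=x}\|Q_{Z|X=x})<\infty$ for every $x$.

**Definition 2.** Fix $\epsilon,\delta\in(0,1)$. A pair $(R,E)$ of positive numbers is *achievable* if some sequence of codes with $\log N\ge nR$ has $\varlimsup p_{{\rm e},j}\le\epsilon$ for $j=0,1$, $\varlimsup\alpha_n\le\delta$, and $\varliminf-\frac1n\log\beta_n\ge E$. Let $N^*_{\rm det}(n)$ be the largest $N$ for which $p_{{\rm e},0},p_{{\rm e},1}\le\epsilon$, $\alpha_n\le\delta$ and $\beta_n\le e^{-nE}$ are possible.

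For $j=0,1$, put $f_j(P)=I(P,W_j)$ and $v_j(P)=V(P,W_j)$. Let
$$\zeta=\sum_t\log\frac{P_{Z|X}(Z_t|X_t)}{Q_{Z|X}(Z_t|X_t)}.$$
For a codeword of type $P$, denote its mean and variance under $\mathcal H=0$ by $nf_{\sf s}(P)$ and $nv_{\sf s}(P)$. A change of measure shows that every test satisfies, for all $t$,
$$\alpha_n\ge\Pr[\zeta\le t\mid\mathcal H=0]-e^t\beta_n.\tag{7}$$

**Theorem 3.** If $(R,E)$ is achievable, there is a random pmf $\mathbf P$, taking finitely many values, such that
$$\Pr[f_0(\mathbf P)<R]\le\epsilon,\qquad\Pr[f_1(\mathbf P)<R]\le\epsilon,\qquad\Pr[f_{\sf s}(\mathbf P)<E]\le\delta.\tag{8}$$
Conversely, (8) makes every positive pair with $R'<R$ and $E'<E$ achievable.

*Proof:* Fix $\eta>0$. Use Lemma 2(i), inequality (7) with $t=n(E-\eta/2)$, and Chebyshev's inequality. They show that $\pi_M$ satisfies (8) up to $o(1)$, with $(R-\eta,E-\eta)$ in place of $(R,E)$. The three events are open sets of pmfs, so the bounds pass to a subsequential weak limit of the law of $\pi_M$. Let $\eta\downarrow0$. Then keep one representative pmf for each of the at most eight patterns of the three events.

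For achievability, assign types to the messages according to the law of $\mathbf P$ and use Lemma 2(ii). Declare $\hat{\mathcal H}=0$ when $\zeta>nE'$. Then $\beta_n\le e^{-nE'}$, and Chebyshev's inequality gives the other bounds. ∎

Define
$$C_{\rm det}(E)=\max_{P:\,f_{\sf s}(P)\ge E}\min\{f_0(P),f_1(P)\}.\tag{9}$$

**Corollary 2.** If $2\epsilon+\delta<1$, the achievable region is, up to its boundary, $R\le C_{\rm det}(E)$. There is a channel on which it is strictly larger whenever $2\epsilon+\delta\ge1$.

*Proof:* If $2\epsilon+\delta<1$, some value of $\mathbf P$ avoids all three events in (8).

For the example, let $S=\mathcal H$, and let the input be a bit together with a mode in $\{0,1,2\}$. The output $Y$ equals the bit unless the mode equals $S$, in which case it is a fair coin. In modes 0 and 1, $Z$ is $S$ flipped with probability $1/4$, which gives a divergence $E_0>0$. In mode 2, $Z$ is a fair coin.

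We have $f_j(P)\le P(\text{mode}\ne j)\log2$, and $f_{\sf s}(P)\ge E_0$ excludes mode 2. Hence $C_{\rm det}(E_0)\le\frac12\log2$. Now let $\mathbf P$ use a uniform bit and a single mode. Choose the three modes with probabilities at most $\epsilon,\epsilon,\delta$, respectively. Then (8) holds at $(\log2,E_0)$. ∎

Theorem 2 of [1], in its March 2023 version, asserts the region $R\le C_{\rm det}(E)$ for all $\epsilon+\delta<1$. The example contradicts this at $\epsilon=\delta=0.4$. The expurgation there counts the decoding error once, although it is needed under both hypotheses. As $\delta\downarrow0$, our condition agrees with the threshold $1/2$ of [7].

For the finer expansion, call $E$ *regular* if the following hold.

- **(R1)** $W_0$ and $W_1$ are positive, $C_{\rm det}(E)>0$, and (9) has a unique maximizer $P^*$. Moreover, $f_{\sf s}(P^*)=E$ and $v_{\sf s}(P^*)>0$.
- **(R2)** Let $\mathcal J=\{{\sf s}\}\cup\{j\in\{0,1\}:f_j(P^*)=C_{\rm det}(E)\}$. There are $\lambda_j>0$, $j\in\mathcal J$, with $\sum_{j\ne\sf s}\lambda_j=1$, such that $P^*$ maximizes $\sum_{j\in\mathcal J}\lambda_jf_j$ over all pmfs.
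- **(R3)** The derivative of $(f_j)_{j\in\mathcal J}$ at $P^*$, along pmfs with the same support, has rank $|\mathcal J|-1$.

Put $\sigma_j=\lambda_j\sqrt{v_j(P^*)}$. Let $\mathcal E(r)\subset[0,1]^{\mathcal J}$ consist of all points with some coordinate equal to one, together with the *finite points*
$$(\Phi(a_j))_{j\in\mathcal J},\qquad a\in\mathbb R^{\mathcal J},\quad\sum_j\sigma_ja_j\ge r.$$
Let $\Lambda(p)$ be the supremum of all $r$ such that $p$ dominates a convex combination of points of $\mathcal E(r)$. Let $\boldsymbol\epsilon\in\mathbb R^{\mathcal J}$ have entry $\delta$ at $\sf s$ and $\epsilon$ elsewhere.

**Theorem 4.** If $E$ is regular and $(|\mathcal J|-1)\epsilon+\delta<1$, then
$$\log N^*_{\rm det}(n)=nC_{\rm det}(E)+\Lambda(\boldsymbol\epsilon)\sqrt n+\frac{1+\lambda_{\sf s}}2\log n+O(1).$$
If $\mathcal J=\{j,{\sf s}\}$, then $\Lambda(\boldsymbol\epsilon)$ is the number $L$ of Theorem 2 with $\sigma=\sigma_j$ and $\tau=\sigma_{\sf s}$.

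*Proof:* See Appendix B. ∎

## IV. Conclusion and Future Directions

For estimation with $\epsilon+\delta<1$, the strong converse of [1] has been refined to an exact second-order rate, on every finite channel of positive capacity and for all $D>D_{\min}$. Under the regularity and error conditions of Theorems 2 and 4, the largest code size in both models is now known within a constant factor.

We have not treated the endpoint $D=D_{\min}$, encoders with feedback, or third-order terms for channels with zero entries. States with memory are another natural extension.

## References

[1] M. Ahmadipour, M. Wigger and S. Shamai, "Strong converses for memoryless bi-static ISAC," arXiv:2303.06636, March 2023.

[2] M. Kobayashi, G. Caire and G. Kramer, "Joint state sensing and communication: Optimal tradeoff for a memoryless case," *ISIT*, 2018.

[3] M. Ahmadipour, M. Kobayashi, M. Wigger and G. Caire, "An information-theoretic approach to joint sensing and communication," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

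[4] H. Joudeh and F. M. J. Willems, "Joint communication and binary state detection," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, 2022.

[5] H. Wu and H. Joudeh, "Joint communication and channel discrimination," arXiv:2208.07450.

[6] M.-C. Chang, S.-Y. Wang, T. Erdoğan and M. R. Bloch, "Rate and detection-error exponent tradeoff for joint communication and sensing of fixed channel states," arXiv:2210.07963.

[7] M. Ahmadipour, M. Wigger and S. Shamai, "Strong converse for bi-static ISAC with two detection-error exponents," *Int. Zurich Seminar*, 2024.

[8] H. Nikbakht, M. Wigger, S. Shamai and H. V. Poor, "Integrated sensing and communication in the finite blocklength regime," arXiv:2401.15752.

[9] A. Mahmood and A. B. Wagner, "Channel coding with mean and variance cost constraints," arXiv:2401.16417.

[10] A. Mahmood and A. B. Wagner, "Channel coding for Gaussian channels with multifaceted power constraints," arXiv:2511.14849.

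[11] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," arXiv:0801.2242.

[12] V. Kostina and S. Verdú, "Channels with cost constraints: Strong converse and dispersion," arXiv:1401.5124.

[13] Y. Polyanskiy, "On dispersion of compound DMCs," *Allerton Conf.*, 2013.

[14] R. Ahlswede and J. Wolfowitz, "The structure of capacity functions for compound channels," in *Probability and Information Theory*, Springer, 1969.

[15] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," arXiv:1212.3689.

[16] P. Moulin, "The log-volume of optimal constant-composition codes for memoryless channels, within O(1) bits," *ISIT*, 2012.

[17] J. Scarlett, A. Martinez and A. Guillén i Fàbregas, "Refinements of the third-order term in the fixed error asymptotics of constant-composition codes," *ISIT*, 2015.

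[18] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Inf. Theory*, 1962.

[19] A. B. Wagner, N. V. Shende and Y. Altuğ, "A new method for employing feedback to improve coding performance," arXiv:1908.11428.

[20] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[21] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

## Appendix A: Proof of the Channel Coding Bounds

**Part (i):** For any pmf $Q$ on $\mathcal Y^n$ and any $t$, we have the Verdú–Han-type bound (cf. [20], [11])
$$p_{{\rm e},j}\ge\Pr\Big[\log\frac{W_j^{\otimes n}(Y^n|X^n)}{Q(Y^n)}\le t\Big]-\frac{e^t}N.\tag{10}$$
Indeed, the decoding sets are disjoint, so correct decoding and the displayed event occur together with probability at most $e^t/N$. Take $t=\log N-\log(n+1)$, and let $Q$ be the uniform mixture of $(PW_j)^{\otimes n}$ over all types $P$.

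**Part (ii):** Draw the codewords independently and uniformly from their type classes. Decode to a message with the largest score $\max_j\imath_{W_j}(x^n(m),y^n)$. For any $t$,
$$p_{{\rm e},j}\le\mathbb EF_j(\pi_M,t)+\Pr[\imath>t\text{ and another message has score}\ge\imath],\tag{11}$$
where $\imath=\imath_{W_j}(X^n,Y^n)$. The first term is the same for all codebooks. It therefore suffices to bound the ensemble mean of the second term, summed over $j$.

Let $\bar X^n$ be uniform on the type class $\mathcal T_P$. Its law is at most $(n+1)^{|\mathcal X|}P^{\otimes n}$. Markov's inequality gives
$$\Pr[\imath_{W_j}(\bar X^n,y^n)\ge t]\le(n+1)^{|\mathcal X|}e^{-t}\quad\text{for every }y^n.$$
With $t=\log N+\gamma_n$, the union bound makes the sum at most $4/(n+1)$.

**Part (iii):** Except with exponentially small probability, each output letter occurs at least $\kappa n$ times in $Y^n$. We claim that, for such $y^n$, either channel $W$ and all $t'$,
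$$\Pr[\imath_W(\bar X^n,y^n)\ge t']\le Ke^{-t'}/\sqrt n.\tag{12}$$
Given (12), take $t=\log N-\frac12\log n$. The second term of (11) then has mean at most $K\,\mathbb Ee^{-|\imath-t|}+Ke^{-\kappa n}$. By (N1), this is $O(n^{-1/2})$. Here $V(P,W)$ is bounded below by compactness, because for positive $W$, $V(P,W)=0$ forces $I(P,W)=0$.

To prove (12), label the common support $\{1,\dots,k\}$ so that rows 1 and 2 of $W$ differ. Choose outputs $b,b'$ at which the ratio $W(\cdot|2)/W(\cdot|1)$ takes different values. Let the $\tilde X_i$ be independent with laws $P(x)W(y_i|x)/PW(y_i)$. Stirling's formula gives $P^{\otimes n}(\mathcal T_P)\ge\kappa n^{-(k-1)/2}$. With $\tilde\imath=\imath_W(\tilde X^n,y^n)$, the left side of (12) is therefore at most
$$Kn^{(k-1)/2}\,\mathbb E\big[e^{-\tilde\imath}\,\mathbf 1\{\tilde\imath\ge t',\ \tilde X^n\in\mathcal T_P\}\big].\tag{13}$$

Choose $k$ disjoint blocks of at least $\kappa n$ positions each. The output is to be $b'$ on block 1 and $b$ on the other blocks. Call a position of block 1 *free* if its letter $\tilde X_i$ lies in $\{1,2\}$. Call a position of block $l\ge2$ free if its letter lies in $\{1,l\}$. Except with exponentially small probability, every block has at least $\kappa n$ free positions.

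Condition on the set of free positions and on the letters at all other positions. Let $\nu_l$ count the free positions of block $l$ whose letter is not 1. The $\nu_l$ are independent binomials with success probabilities bounded away from 0 and 1. Each value of $(\nu_1,\dots,\nu_k)$ thus has probability at most $Kn^{-k/2}$.

The condition $\tilde X^n\in\mathcal T_P$ fixes $\nu_1+\nu_2,\nu_3,\dots,\nu_k$. Then $\tilde\imath$ is affine in $\nu_1$ with a fixed nonzero slope. Hence the probability that $\tilde X^n\in\mathcal T_P$ and $\tilde\imath$ lies in a given unit interval is at most $Kn^{-k/2}$. Summing over unit intervals in (13) proves (12). ∎

## Appendix B: Proof of the Expansions up to a Constant

**Common Setting:** We treat both models together. For estimation, let
$$\mathcal J=\{0,{\sf s}\},\quad W_0=W,\quad f_0=I,\quad v_0=V,\quad f_{\sf s}=-c,\quad v_{\sf s}=U_0+U_-.$$
Take $\lambda_0=1$, and let $\lambda_{\sf s}$ be a supergradient of $C$ at $D$. It is positive because $C(D)<C_{\max}$. The inequality $I(P)\le C(D)+\lambda_{\sf s}(c(P)-D)$ shows that $c(P^*)=D$ and that (R2) holds.

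By stationarity, the range of the derivative in (R3) is orthogonal to $\lambda$. It is nonzero because $c$ is not constant on the support of $P^*$. So (R3) holds, and the supergradient is unique: $\lambda_{\sf s}=C'(D)$.

In both models all $\sigma_j$ are positive, since a positive channel with positive mutual information has positive $V$. Indices below range over $\mathcal J$, and $f_j^*=f_j(P^*)$. Define the thresholds
$$t_j=\log N-\tfrac12\log n\quad(j\ne{\sf s}),\qquad t_{\sf s}=\begin{cases}-nD&\text{for estimation,}\\ nE-\frac12\log n&\text{for detection,}\end{cases}$$
and define $r$ by
$$r\sqrt n=\sum_j\lambda_j(t_j-nf_j^*).\tag{14}$$
Apart from the evaluation of $\Lambda$, both theorems say that the largest feasible $r$ is $\Lambda(\boldsymbol\epsilon)+O(n^{-1/2})$.

**Regularity of $\Lambda$:** We show that $\Lambda$ is finite, attained and locally Lipschitz on $\{p:p_j>0,\ \sum_jp_j<1\}$. Let $p$ range over a compact subset, on which $\sum_jp_j\le1-2\gamma$ with $\gamma>0$. First, $\Lambda(p)\ge\sum_j\sigma_j\Phi^{-1}(p_j)\ge-K$.

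In any convex combination dominated by $p$, the points with coordinate sum at most $1-\gamma$ have total weight at least $\gamma$. These are finite points with $a_j\le\Phi^{-1}(1-\gamma)$. Thus $r\le K$, and for $r\ge-K$ these points have $|a_j|\le K$.

The set $\{(r,p'):p'\in\mathcal E(r)\}$ is closed, so Carathéodory's theorem shows that the supremum is attained. In an optimal combination, subtract $y\in[0,1]$ from every $a_j$ of every finite point. This gives
$$\Lambda(p-\kappa y\mathbf 1)\ge\Lambda(p)-y\sum_j\sigma_j.$$
Since $\Lambda$ is nondecreasing, it is locally Lipschitz.

**Geometry of the Types:** For $j\ne\sf s$, put $Q_j=P^*W_j$ and $\Delta_j(P)=D(PW_j\|Q_j)$. Put $\Delta_{\sf s}=0$, and define
$$\ell_j=f_j+\Delta_j,\qquad g_j=f_j+\tfrac12\Delta_j,\qquad\Delta=\sum_j\lambda_j\Delta_j.$$
Each $\ell_j$ is linear in $P$, and $\Delta(P)=O(\|P-P^*\|^2)$. By (R2), $P^*$ therefore also maximizes $\sum_j\lambda_j\ell_j$. Hence
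$$\sum_j\lambda_j\big(f_j^*-g_j(P)\big)\ge\tfrac12\Delta(P).\tag{15}$$

Only $P^*$ satisfies $f_j(P)\ge f_j^*$ for all $j\in\mathcal J$. Otherwise, by concavity, the points near $P^*$ on the segment toward $P$ would also be maximizers. With (15), only $P^*$ satisfies $g_j(P)\ge f_j^*$ for all $j$. By compactness, outside any fixed neighborhood $\mathcal U$ of $P^*$,
$$g_j(P)\le f_j^*-\kappa\quad\text{for some }j.\tag{16}$$

Likewise, $P^*$ is the only pmf that solves the linear equations $PW_j=Q_j$ for $j\ne\sf s$ and $\ell_j(P)=f_j^*$ for all $j$. Hoffman's theorem [21] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. With Pinsker's inequality and the boundedness of $\Delta$, it gives
$$\|P-P^*\|\le K\Big(\sqrt{\Delta(P)}+\max_j|g_j(P)-f_j^*|\Big).\tag{17}$$

**Converse for Each Task:** Consider a feasible code with $r\ge\Lambda(\boldsymbol\epsilon)$. If $r>\Lambda(\boldsymbol\epsilon)+1$, lower the common decoding threshold until (14) gives $r=\Lambda(\boldsymbol\epsilon)+1$. Then $|t_j-nf_j^*|\le K\sqrt n$ for all $j$, and $e^{t_j}/N\le n^{-1/2}$ for $j\ne\sf s$. Put
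$$b_j(P)=\frac{t_j-ng_j(P)}{\sqrt n}.$$
We claim that, for small $\mathcal U$, there are numbers $q_j(P)\ge0$ with $\mathbb Eq_j(\pi_M)\le\boldsymbol\epsilon_j+n^{-1/2}$ and
$$q_j(P)\ge\begin{cases}\Phi\big(b_j(P)/\sqrt{\tilde v_j(P)}\big)-K/\sqrt n,&P\in\mathcal U,\\ 1-K/\sqrt n,&g_j(P)\le f_j^*-\kappa,\end{cases}\tag{18}$$
where
$$|\tilde v_j(P)-v_j(P^*)|\le K\big(\|P-P^*\|+n^{-1/2}\big).\tag{19}$$

For $j\ne\sf s$, consider the grid of pmfs $Q$ on $\mathcal Y$ whose entries are multiples of $1/\lceil\sqrt n\rceil$. As in [15], mix the products $Q^{\otimes n}$ with weights proportional to $e^{-n\|Q-Q_j\|^2/8}$. The normalizing sum is at most $K$.

For each $P$, pick a grid point $Q_P$ within $K/\sqrt n$ of $PW_j$. Positivity gives $D(PW_j\|Q_P)\le K/n$. Pinsker's inequality gives $n\|Q_P-Q_j\|^2/8\le n\Delta_j(P)/2+K$. With this mixture, the logarithm in (10) is at most
$$\sum_{i=1}^n\log\frac{W_j(Y_i|x_i)}{Q_P(Y_i)}+\frac n2\Delta_j(P)+K.$$
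This expression has mean at most $ng_j(P)+K$, and its variance $n\tilde v_j(P)$ obeys (19). Let $q_j(P)$ be the probability that it is at most $t_j$. Then (10), (N1) and Chebyshev's inequality prove the claim.

For $j=\sf s$, take $\tilde v_{\sf s}=v_{\sf s}$, which is linear in $P$. In the detection model, let $q_{\sf s}(P)=\Pr[\zeta\le t_{\sf s}\mid\mathcal H=0]$ for a codeword of type $P$, and use (7) in the same way.

In the estimation model, let $q_{\sf s}=q_n$. The Bayes-valued estimator is unique, and its total distortion has mean $nc(P)$ and variance $nv_{\sf s}(P)$. The second bound of Lemma 1 and (N1) give the first line of (18). The first bound of Lemma 1 and Chebyshev's inequality give the second line.

**Combining the Tasks:** We show that, for every type $P$, the vector $q(P)+Kn^{-1/2}\mathbf 1$ dominates a point of $\mathcal E(r)$. Outside $\mathcal U$, it dominates a unit vector by (16) and (18).

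For $P\in\mathcal U$, put $a_j=b_j/\sqrt{\tilde v_j}$ and $A=\max_j|a_j|$. By (14) and (15),
$$\sum_j\lambda_jb_j\ge r+\tfrac12\sqrt n\,\Delta.\tag{20}$$
If $A>\log n$, then (20) forces some $a_j\ge\kappa\log n$, and a unit vector is again dominated.

If $A\le\log n$, note that $|g_j-f_j^*|\le K(1+A)/\sqrt n$. By (17) and (19),
$$|\sigma_ja_j-\lambda_jb_j|\le KA\Big(\sqrt\Delta+\frac{1+A}{\sqrt n}\Big).$$
Since $KA\sqrt\Delta\le\frac12\sqrt n\,\Delta+K^2A^2/(2\sqrt n)$, inequality (20) yields
$$\sum_j\sigma_ja_j\ge r-K(1+A)^2/\sqrt n.$$
Remove this deficit by raising a coordinate with $|a_j|=A$. The required increase is at most $K(1+A)^2/\sqrt n$, which is below one for large $n$. It changes $\Phi(a_j)$ by at most
$$\frac{K(1+A)^2}{\sqrt n}\,\varphi\big(\max\{A-1,0\}\big)\le\frac K{\sqrt n}.$$
The resulting point lies in $\mathcal E(r)$, as required.

Averaging over the messages gives
$$r\le\Lambda(\boldsymbol\epsilon+Kn^{-1/2}\mathbf 1)\le\Lambda(\boldsymbol\epsilon)+K/\sqrt n.$$
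For large $n$ this also rules out the case in which the threshold was lowered. The converse follows.

**Achievability:** Fix a convex combination that attains $\Lambda=\Lambda(\boldsymbol\epsilon)$. By lowering its points, assume that each is a unit vector or a finite point with $\sum_j\sigma_ja_j=\Lambda$. Since $\sum_j\boldsymbol\epsilon_j<1$, some finite point has positive weight.

For a constant $y>0$, choose the decoding threshold so that $r=\Lambda-y\sum_j\sigma_j/\sqrt n$, and round the corresponding $N$ down. By stationarity and (R3), the map $v\mapsto(\ell_j(v))_j$ sends the zero-sum vectors supported on the support of $P^*$ onto $\lambda^\perp$. Let $z\mapsto v(z)$ be a linear right inverse.

For a finite point with parameter $a$, put
$$z_j=\frac{t_j-nf_j^*}{\sqrt n}-\Big(a_j-\frac y{\sqrt n}\Big)\sqrt{v_j(P^*)}.$$
Then $z$ is bounded and lies in $\lambda^\perp$. Round $P^*+v(z)/\sqrt n$ to a type $P$ with the same support. We have $f_j(P)=f_j^*+z_j/\sqrt n+O(1/n)$ and $v_j(P)=v_j(P^*)+O(n^{-1/2})$. Hence
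$$\frac{t_j-nf_j(P)}{\sqrt{nv_j(P)}}\le a_j-\frac{y-K}{\sqrt n},\tag{21}$$
where $K$ does not depend on $y$ once $n\ge y^2$.

For the $i$th unit vector, choose a small fixed $z\in\lambda^\perp$ with $z_j>0$ for $j\ne i$, and round $P^*+v(z)$ in the same way. Then $f_j(P)\ge f_j^*+\kappa$ for $j\ne i$.

Assign these types to the messages in the proportions of the convex combination, up to an error $O(1/N)$. Take the code of Lemma 2(iii). For estimation, use the Bayes-valued estimator. For detection, declare $\hat{\mathcal H}=0$ when $\zeta>t_{\sf s}+K_1$. By (N1),
$$\beta_n=\mathbb E\big[e^{-\zeta}\mathbf 1\{\zeta>t_{\sf s}+K_1\}\mid\mathcal H=0\big]\le\frac{Ke^{-t_{\sf s}-K_1}}{\sqrt n}\le e^{-nE}$$
for a large constant $K_1$.

By (21), (N1) and Chebyshev's inequality, task $j\in\mathcal J$ fails with probability at most $\boldsymbol\epsilon_j+(K-\kappa y)/\sqrt n$. A large constant $y$ makes this at most $\boldsymbol\epsilon_j$. Under a hypothesis outside $\mathcal J$, all the chosen types have mutual information at least $C_{\rm det}(E)+\kappa$, so that decoding error tends to zero. Thus $r=\Lambda-O(n^{-1/2})$ is feasible.

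**Evaluation for Two Tasks:** Let $|\mathcal J|=2$ and, by symmetry, $\sigma\ge\tau$. The minimal points of $\mathcal E(r)$ form the curve
$$\Gamma_r=\{(\Phi(a),\Phi(b)):\sigma a+\tau b=r\},$$
together with its endpoints $(0,1)$ and $(1,0)$. Its slope is $-(\sigma/\tau)e^{(a^2-b^2)/2}$.

If $\sigma>\tau$, then $a^2-b^2$ is a strictly concave quadratic in $a$. The curve is therefore first strictly concave and then strictly convex. If $\sigma=\tau$, it is convex for $r\le0$ and concave for $r\ge0$. In every case, its lower convex envelope is a chord from $(0,1)$ followed by the rest of the curve, where either part may be trivial.

Consequently, for $\epsilon+\delta<1$, we have $r\le\Lambda(\epsilon,\delta)$ exactly when $(\epsilon,\delta)$ dominates $\theta(\Phi(a),\Phi(b))+(1-\theta)(0,1)$ for some $\theta\in(0,1]$ and some $a,b$ with $\sigma a+\tau b=r$. This means
$$\theta\,\Phi(a)\le\epsilon,\qquad\theta\,\Phi(-b)\ge1-\delta.$$
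Maximizing $\sigma a+\tau b$ under these constraints gives (3). Theorems 2 and 4 follow. ∎

**Proof of Corollary 1:** For codes with a single type, the proof above applies with one point of $\mathcal E(r)$ in place of a convex combination. It gives the coefficient $r_0=\sigma a+\tau b$, where $a=\Phi^{-1}(\epsilon)$ and $b=\Phi^{-1}(\delta)$.

If (4) fails, the objective in (3) has negative derivative at $\theta=1$, so $L>r_0$.

If (4) holds, the tangent to $\Gamma_{r_0}$ at $(\epsilon,\delta)$ passes through or below $(0,1)$. By the shape established above, it then lies below the whole curve. (For $\sigma=\tau$, note that $r_0<0$.) For $r>r_0$, all finite points of $\mathcal E(r)$ lie strictly above this tangent. Any combination dominated by $(\epsilon,\delta)$ must give positive weight to a finite point, so no such combination exists. Hence $L=r_0$. ∎
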